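\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm}

\newcommand{\E}{{\mathbf E}}
\renewcommand{\P}{{\mathbf P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Can a Metropolis step stand in for a skipped update?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the Peres--Winkler censoring inequality with one explicit coupling.
Each skipped update is replaced by a Metropolis step whose target is the current
law of the censored chain. This step leaves that law unchanged and rejects only
downward moves, so the resulting process stays above the uncensored chain.
The proof uses no correlation inequality and no comparison of Markov operators,
and it treats all skipped updates at once. It covers hard constraints, random
schedules, and every initial law with an increasing density.
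\end{abstract}

\section{Introduction}

Many bounds on the mixing time of Glauber dynamics are obtained by discarding
inconvenient updates. The censoring inequality of Peres and Winkler \cite{PW}
justifies this for a monotone spin system started at its top configuration:
discarding updates makes the final law stochastically larger, and brings it no
closer to equilibrium. Holroyd \cite{Ho} showed that without monotonicity,
discarding an update can bring the law closer to equilibrium.

The proof in \cite{PW} derives a one-update comparison from Chebyshev's correlation
inequality and then removes updates one by one; see also \cite[Chapter 22]{LP}.
Fill and Kahn \cite{FK} recast the argument in terms of an order on Markov
operators. Theirs is the simplest earlier proof that we know, and their framework
is the one used in later work such as \cite{BCV, FY, FGY}.

The obvious approach would be to run the censored and uncensored chains with the
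same random numbers. This fails when the uncensored chain moves up while the
censored one waits. But the theorem concerns only the \emph{law} of the censored
chain, so instead of waiting, that chain may make any move that preserves its law.
In outline, the proof is as follows.
\begin{itemize}
\item At a censored time, propose the update anyway, and accept or reject it by the
Metropolis rule for the current law. This law does not change.
\item The current law has an increasing density with respect to equilibrium, so
only downward moves are rejected. The obvious coupling now keeps the two chains
in order.
\end{itemize}
The proof is in \S\ref{pf}. In \S\ref{compare} we compare it with the earlier ones
and say which parts are borrowed.

\subsection{Terminology}

We work in the setting of \cite{PW}. A \emph{system} $\langle \Omega,S,V,\pi\rangle$
has a finite set $V$ of sites, a finite totally ordered set $S$ of spins, and a
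strictly positive probability distribution $\pi$ on a set $\Omega\subseteq S^V$ of
configurations. Configurations are ordered coordinatewise, so two that differ at
only one site are comparable. The \emph{top configuration} is the greatest element
of $\Omega$, if there is one. ``Increasing'' is meant in the weak sense.

The \emph{density} of a law $\alpha$ on $\Omega$ is the function $\alpha/\pi$.
We write $\alpha\preceq\beta$ if $\int g\,d\alpha\le\int g\,d\beta$ for every
increasing $g$, and $\|\alpha-\beta\|=\max_{A\subseteq\Omega}(\alpha(A)-\beta(A))$
for total variation distance.

Write $\sigma_v^\bullet$ for the set of configurations in $\Omega$ that agree with
$\sigma$ off the site $v$. An {\bf update} at $v$ moves $\sigma$ to $\tau$ with
probability $p_v(\sigma,\tau)=\pi(\tau\mid\sigma_v^\bullet)$, and turns a law
$\alpha$ into $\alpha_v=\alpha p_v$. Since $\tau\in\sigma_v^\bullet$ exactly when
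$\tau_v^\bullet=\sigma_v^\bullet$, we have
\begin{equation}\label{rev}
\pi(\sigma)\,p_v(\sigma,\tau)=\pi(\tau)\,p_v(\tau,\sigma).
\end{equation}

Let $F_{v,\sigma}$ be the distribution function of the new spin at $v$ when $\sigma$
is updated there. The system is {\bf monotone} if this spin is stochastically
increasing in $\sigma$, that is, if $F_{v,\sigma}\ge F_{v,\tau}$ for all $v$
whenever $\sigma\le\tau$. For $u\in(0,1)$, let $\phi_v(\sigma,u)\in\Omega$ be
$\sigma$ with its spin at $v$ replaced by the least $s$ such that
$F_{v,\sigma}(s)\ge u$. If $U$ is uniform on $(0,1)$, then $\phi_v(\sigma,U)$ has
law $p_v(\sigma,\cdot)$. In a monotone system,
\begin{equation}\label{mono}
\sigma\le\tau \quad\Longrightarrow\quad \phi_v(\sigma,u)\le\phi_v(\tau,u).
\end{equation}

\subsection{Main result}

A \emph{schedule} is a finite sequence of sites $v_1,\dots,v_m$ together with a set
$C\subseteq\{1,\dots,m\}$ of \emph{censored} times.

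\begin{theorem}[Peres and Winkler]\label{main}
In a monotone system, start from the top configuration, or more generally from any
law $\mu_0$ with increasing density. Given a schedule, let $\mu$ be the law after
the updates at $v_1,\dots,v_m$, and let $\nu$ be the law obtained when the updates
at times in $C$ are skipped. Then
$$
\mu\preceq\nu \qquad\text{and}\qquad \|\mu-\pi\|\le\|\nu-\pi\|.
$$
Both conclusions remain true for a random schedule with an arbitrary distribution.
\end{theorem}

This is \cite[Theorem 1.1]{PW}, including the extension to general $\mu_0$ noted
there. As in \cite{PW}, a random schedule is drawn independently of the initial
configuration and of the randomness used in the updates. The point mass at the top
is a case of $\mu_0$, since its density vanishes everywhere else.

\section{Proof of the censoring inequality (Theorem~\ref{main})}\label{pf}

Throughout, the system is monotone, and $U,W,U_t,W_t$ denote independent uniform
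variables on $(0,1)$.

\begin{lemma}\label{density}
If $f=\alpha/\pi$ is increasing, then so is $\alpha_v/\pi$.
\end{lemma}

\begin{proof}
By (\ref{rev}),
$\alpha_v(\tau)/\pi(\tau)=\sum_\sigma p_v(\tau,\sigma)f(\sigma)=\E f(\phi_v(\tau,U))$.
By (\ref{mono}), this is increasing in $\tau$.
\end{proof}

\begin{lemma}\label{metro}
Let $Y$ be independent of $(U,W)$ and have an increasing density $f$. Put
$Z=\phi_v(Y,U)$ and
\begin{equation}\label{rule}
Y'=\begin{cases} Z & \text{if } Wf(Y)\le f(Z),\\ Y & \text{otherwise.}\end{cases}
\end{equation}
Then $Y'$ has the same law as $Y$, and $Y'\ge Z$.
\end{lemma}

\begin{proof}
For $\sigma\ne\tau$,
\begin{align*}
\P(Y=\sigma,\,Y'=\tau)
&=\pi(\sigma)f(\sigma)\,p_v(\sigma,\tau)\,\P\bigl(Wf(\sigma)\le f(\tau)\bigr)\\
&=\pi(\sigma)\,p_v(\sigma,\tau)\,\min\{f(\sigma),f(\tau)\}.
\end{align*}
This is symmetric in $\sigma$ and $\tau$ by (\ref{rev}), so $Y$ and $Y'$ have the
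same law. If $Y'\ne Z$, then $f(Z)<f(Y)$. As $Z$ and $Y$ are comparable and $f$ is
increasing, this forces $Z<Y=Y'$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Fix the schedule. By Lemma~\ref{density}, every law reached from $\mu_0$ by updates
has an increasing density. This includes $\mu$ and the law $\nu_t$ of the censored
chain at time $t$.

Draw $X_0=Y_0$ from $\mu_0$, independently of the uniform variables. For
$t=1,\dots,m$, put
$$
X_t=\phi_{v_t}(X_{t-1},U_t), \qquad Z_t=\phi_{v_t}(Y_{t-1},U_t).
$$
If $t\notin C$, let $Y_t=Z_t$. If $t\in C$, obtain $Y_t$ from $Y_{t-1}$, $Z_t$ and
$W_t$ by rule (\ref{rule}), with $f=\nu_{t-1}/\pi$. By induction on $t$, using
(\ref{mono}) and Lemma~\ref{metro}, $Y_t$ has law $\nu_t$ and
$$
X_t\le Z_t\le Y_t .
$$
Thus $X_m$ has law $\mu$, $Y_m$ has law $\nu$, and $X_m\le Y_m$. For a random
schedule, draw the schedule first and run this construction given its value. The
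same three statements hold, and $\mu/\pi$ is still increasing, being an average of
increasing functions.

In either case, $X_m\le Y_m$ gives $\mu\preceq\nu$. The set
$A=\{\mu/\pi>1\}$ has an increasing indicator, so
\[
\|\mu-\pi\|=\mu(A)-\pi(A)\le\nu(A)-\pi(A)\le\|\nu-\pi\|. \qedhere
\]
\end{proof}

\section{Comparison of proofs}\label{compare}

The first and last steps above are not new. Lemma~\ref{density} is
\cite[Lemma 2.1]{PW}, proved here by reversibility as in \cite[(3.2)]{FK}, and the
final display is the argument of \cite[Lemma 2.4]{PW}. The simplification is in the
main step, the proof that $\mu\preceq\nu$.

Peres and Winkler reach this in four stages. Chebyshev's inequality shows that an
increasing likelihood ratio on $S$ implies stochastic domination (their Lemma 2.2).
Applying this on each set $\sigma_v^\bullet$ and summing shows that an update lowers
a law with increasing density (Lemma 2.3). That comparison is carried through the
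later updates to handle one censored time (Theorem 2.5). A further induction
handles several censored times.

Fill and Kahn write $K\preceq L$ for two kernels if
$\langle Kf,g\rangle_\pi\le\langle Lf,g\rangle_\pi$ for all decreasing $f$ and $g$.
They obtain $p_v\preceq I$ from positive correlations \cite[\S8]{FK}, use adjoints to
show that the relation passes to products of monotone reversible kernels
(Proposition 2.4), and translate the result back to laws (Proposition 3.2). Their
method also covers some partially ordered spin sets. These lie outside
Theorem~\ref{main}, and we do not treat them.

Both arguments are already short, and what the present one saves is their
intermediate machinery. There is no correlation inequality, no order on kernels and
no reduction to a single censored time. The only addition to the usual monotone
coupling is rule (\ref{rule}), and domination is read off from an inequality between
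two explicit configurations. The fact behind all three proofs is that the net flow
$\pi(\sigma)p_v(\sigma,\tau)(f(\sigma)-f(\tau))$ of an update points downward.
The earlier proofs in effect sum this flow against test functions; the Metropolis
rule rejects it.

\subsection{Why the censored chain must move}

The process $(X_t)$ is the true uncensored chain, whereas $(Y_t)$ has the law of the
censored chain only at each fixed time. Some such change is unavoidable. Take one
site with a fair $\pm$ spin, update it twice, and censor the second update. Suppose
that the two true chains were coupled with $X_t\le Y_t$ for $t=1,2$. Since $X_1$ and
$Y_1$ have the same law, they would be equal, and so $X_2\le Y_2=Y_1=X_1$. This is
impossible, because $X_1$ and $X_2$ are independent fair spins. In our construction
the density at time $1$ is constant, so the second proposal is accepted and
$Y_2=X_2$.

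\bigskip
\noindent{\bf Acknowledgements.} Rule (\ref{rule}) and its detailed balance
calculation are due to Metropolis et al.\ \cite{M}. The maps $\phi_v$ form the standard
monotone coupling, used for example by Propp and Wilson \cite{PrW}. Proving
stochastic domination by coupling auxiliary Markov chains that preserve the laws in
question goes back to Holley \cite{Hol}. The contribution of this note is to put a
Metropolis step in place of a censored update, which to our knowledge has not been
done before.

\end{document}
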